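# Minimax Localization of Closely Spaced Change Points Between Known Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $K$ change points can be located when the Gaussian graphical models of the segments are known, in order, but a single segment may be too short to recognize. Suppose the models are roughly orthogonal perturbations of a common model, of Frobenius size $\Delta\le1/8$, every segment has length at least $L$, and $n\ge4(K+1)L$. The minimax error for a change point has order $\Delta^{-2}$ when $L\Delta^2$ is bounded below. It remains bounded in $K$ for every fixed $L\Delta^2>0$, and we find the order of its logarithm. When $L\Delta^2$ is below a constant multiple of $1/(\log K\log\log K)$, its order is
$$\min\Big\{n,\ \frac{K}{\Delta^2\log K\,\log\log K}\Big\}.$$
The upper bounds are attained by polynomial-time confidence sets that do not use $L$ and are valid for every partition. The proofs also close the gap in the lattice path detection problem of Arias-Castro, Candès, Helgason and Zeitouni (2008). The minimax threshold for a path of length $m$ has order $(\log m\log\log m)^{-1/2}$, strictly between their two bounds.

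**Keywords:** Graphical models, Multiple change points, Minimal spacing, Minimax rate, Path detection.

## 1 Introduction

A Gaussian graphical model (GGM) encodes the conditional dependence among $p$ variables in the nonzero entries of a precision matrix. When a network passes through a succession of states, one wants to know when each state gave way to the next.

We consider independent observations
$$X^t\sim N(0,\Omega_{J_t}^{-1}),\qquad J_t=k\ \text{ for }\ \eta_{k-1}<t\le\eta_k,\qquad t=1,\dots,n,\tag{1.1}$$
where $0=\eta_0<\eta_1<\dots<\eta_K<\eta_{K+1}=n$. In the *oracle problem*, the matrices $\Omega_1,\dots,\Omega_{K+1}$ are known and only the partition $\eta$ is unknown. Our objectives are (a) to find the smallest error with which each $\eta_j$ can be estimated, uniformly over partitions, and (b) to attain it with confidence sets that need no assumption on $\eta$.

The oracle is the usual benchmark for change point inference. Kaul et al. (2023) match an oracle estimator for one change in a GGM, and Kaul and Michailidis (2025) treat multiple mean shifts. Our starting point is the work of Wang, Liu, Zhang and Liu (preprint). They allow $K$ to diverge, define the oracle by fitting all change points jointly with the graphs held fixed, and construct two-step estimators designed to match it. Their guarantees, including those for the oracle itself, require the minimal segment length times the squared jump to exceed a diverging quantity.

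With unknown parameters such a condition is unavoidable, because a short segment cannot be distinguished from its absence (Wang, Yu and Rinaldo, 2020; Verzelen et al., 2023). This argument does not apply to the oracle, which can pool evidence over many short segments. How much can be gained by pooling is the subject of this paper.

The sequence $(t,J_t)$ is a lattice path hidden in noise. Random hidden paths have been studied in physics (Kim and Lamacraft, 2024; Gerbino et al., 2026). For a worst-case path, the closest work is Arias-Castro et al. (2008). They showed that a path of length $m$ with signal $\mu$ per site is detectable if $\mu^2\log m\to\infty$, and undetectable if $\mu^2(\log m)^2\log\log m\to0$. Their lower bound uses the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). Chatterjee and Zeitouni (2018) extended the upper bound to an unknown starting point. To our knowledge, the gap between the bounds has remained open.

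Our contributions are as follows.

(1) **Estimation.** For roughly orthogonal regimes (Assumptions A and B) and $n\ge4(K+1)L$, we bound the minimax error from both sides for all $K$ and all minimal spacings $L$. The bounds agree up to constant factors in the error and in $L$.

(2) **Inference.** Under Assumption A alone, we construct confidence sets with finite-sample coverage for every partition. Their radius adapts to the number of change points near the target.

(3) **Path detection.** We show that the threshold in the problem of Arias-Castro et al. is $\mu^2\asymp1/(\log m\log\log m)$. This requires both a more powerful test and a random path that is harder to find.

Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

We use the following notation. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $e_k$ is the $k$th coordinate vector. A dyadic interval is a set of integers $[i2^l,(i+1)2^l)$. We put
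$$\varphi(x)=\log(x+16)\,\log\log(x+16).$$
Both $\varphi(x)$ and $x/\varphi(x)$ are increasing for $x\ge0$.

## 2 Methodology

Section 2.1 reduces each observation to one score per regime. Section 2.2 tests whether the path runs through a given window of regimes during a block of time. Section 2.3 inverts these tests.

### 2.1 Regime Scores

Fix a positive definite reference matrix $\Sigma_*$, and let
$$A_k=\Sigma_*^{-1/2}\Omega_k^{-1}\Sigma_*^{-1/2}-I,\qquad G_{kl}=\operatorname{tr}(A_kA_l),\qquad D_k=\sum_l(G^{-1})_{kl}A_l.$$
With $\tilde X^t=\Sigma_*^{-1/2}X^t$, define
$$\xi_{t,k}=(\tilde X^t)^\top D_k\tilde X^t-\operatorname{tr}D_k,\tag{2.1}$$
and set $\xi_{t,k}=0$ for $k\notin\{1,\dots,K+1\}$. We only use that the vectors $\xi_t$ are independent and that, for a known $\sigma\ge1$,
$$\|\mathbb E\xi_t-e_{J_t}\|_1\le1/\log_2n,\qquad \operatorname{Cov}(\xi_t)\preceq\sigma^2I.\tag{2.2}$$
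Under Assumption A below, this holds with zero bias and $\sigma^2=8/\Delta^2$.

### 2.2 A Block Test Based on Iterated Squaring

Let $c_0$ be a small and $M_0$ a large absolute constant, chosen in Appendix A. Let $T$ and $M=2^\lambda\ge M_0$ be powers of two with
$$\sigma^2M\le c_0T\varphi(M).\tag{2.3}$$
The input is the array of scores for $T$ consecutive times and $M+1$ consecutive regimes. We relabel it by $0\le t<T$ and $0\le k\le M$, and extend it by zero to all integers $k$.

**Step 1: Sheared boxes.** Let $\delta$ be the power of two in $[2M/(T\lambda),4M/(T\lambda))$. Let $r_0=\lceil\sqrt\lambda\rceil$ and $r_1=\lfloor\lambda/4\rfloor$. Writing $\bar r$ for the least power of two that is at least $r$, put
$$\kappa_r=\frac1{\delta\bar r},\qquad \Lambda=\sum_{r=r_0}^{r_1}\kappa_r,\qquad \varepsilon=\frac{\kappa_{r_0}}\Lambda.$$

A *frame* is a dyadic interval $I\subseteq[0,T)$ with $|I|\ge T/\sqrt M$, together with a slope $s\in\{0,1/|I|,\dots,M/|I|\}$. In this frame, the *height* of a site $(t,k)$ with $t\in I$ is $k-\lfloor s(t-\min I)\rfloor$.

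For $r_0\le r\le r_1$, let $d_r=2^{-r}|I|$ and $h_r=d_r/\kappa_r$. A *box of level $r$* consists of the sites whose time lies in a given dyadic subinterval of length $d_r$ and whose height lies in $[yh_r,(y+1)h_r)$, for a given integer $y$. The boxes of different levels are nested.

There are $b=2^{r_0}$ time intervals of level $r_0$. The *stack* $(i,y)$ is the union of the twenty boxes of level $r_0$ over the $i$th interval with indices $y-8,\dots,y+11$.

**Step 2: Iterated squaring.** Put $g_l=2^{-l-11}40^{-2^{l+4}}$, and let $l_*$ be the first index with $g_l<\varepsilon$. Going down from level $r_1$, form consecutive groups of levels $\mathcal G_0,\dots,\mathcal G_{l_*}$. Each is as short as possible subject to
$$\Lambda_l:=\sum_{r\in\mathcal G_l}\kappa_r\ge2^{-l-2}\Lambda.$$

The *cells* of stage $0$ are the sites, with $Y_0(t,k)=\xi_{t,k}$. The cells of stage $l+1$ are the boxes of level $\min\mathcal G_l$. Cells over the same time interval form a *column*. For cells $P,P'$ of stage $l$ in different columns, let
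$$w_l(P,P')=\frac1{\Lambda_l}\sum_{r\in\mathcal G_l}\frac{\mathbf 1\{P,P'\text{ lie in one box of level }r\}}{h_r},$$
and let $w_l=0$ within a column. For a cell $Q$ of stage $l+1$, define
$$Y_{l+1}(Q)=\sum_{P,P'\subseteq Q}w_l(P,P')Y_l(P)Y_l(P').\tag{2.4}$$
A stack *fires* if the sum of $Y_{l_*+1}$ over its cells is at least $\varepsilon^{1/4}d_{r_0}/2$.

**Step 3: Scan.** The block test fires if, in some frame, there are integers $y_1,\dots,y_b$ with $0\le y_1\le M$ and $\sum_i|y_{i+1}-y_i|\le3b$ such that at least $b/4$ of the stacks $(i,y_i)$ fire.

**Remark 2.1.** The idea of amplifying a weak path by iterating a quadratic statistic is due to Chatterjee and Zeitouni (2018), who build on Lacoin (2010). Boxes of a fixed shape gain a factor $\log M$. The new ingredient is the scan over frames, in which the boxes become relatively thinner as they grow. It gains the further factor $\log\log M$.

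### 2.3 Confidence Sets

If $\eta_j=z$, then regimes $1,\dots,j$ do not occur after time $z$, wherever the other change points are. Algorithm 1 tests this statement at all scales.

> **Algorithm 1.** Input: the scores, $\sigma$, an index $j$, and $\alpha\in(0,1/2]$. Put $a=\lceil\log_2(1/\alpha)\rceil$.
>
> 1. For each power of two $T\le n$, let $M=M(T)$ be the largest power of two satisfying (2.3). Keep those $T$ for which it exists and is at least $M_0$.
> 2. For each candidate $z\in\{1,\dots,n-1\}$ and each such $T$, take the first $2a$ blocks $(iT,(i+1)T]$ contained in $(z,n]$, if there are that many. Run the block test on each block with each window of regimes $W_y=\{j-M-yM/2,\dots,j-yM/2\}$, $0\le y\le a$.
> 3. Reject $z$ if, for some $T$ and some nonincreasing assignment of indices $y$ to these blocks, at least $a/2$ of the assigned tests fire.
> 4. Repeat Steps 2 and 3 with the order of both time and regimes reversed.
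>
> Output: the set $\widehat C_j$ of candidates never rejected, and $\widehat\eta_j=\min\widehat C_j$ (or $1$ if the set is empty).

Both searches over index sequences are dynamic programs, so the running time is polynomial in $n$ and $p$.

## 3 Theoretical Properties

### 3.1 Basic Assumptions

**Assumption A.** We have $A_k\preceq I$ for all $k$. For some known $\Delta\in(0,1]$, $\ \|\sum_kx_kA_k\|_F\ge\Delta\|x\|_2$ for all $x\in\mathbb R^{K+1}$.

**Assumption B.** In addition, $\Delta\le1/8$ and $\|\sum_kx_kA_k\|_F\le2\Delta\|x\|_2$ for all $x$.

Assumption A requires the regimes to be linearly independent in a quantitative sense. Assumption B makes them roughly orthogonal and is used only for lower bounds. Neither requires sparsity.

For example, let $\Omega_k=I+\rho E_k$, where the $E_k$ are adjacency matrices of edge-disjoint perfect matchings. With $\Sigma_*=(1-\rho^2)^{-1}I$ we get $A_k=-\rho E_k$. Both assumptions hold with $\Delta=\rho\sqrt p$ if this is at most $1/8$. The node-averaged squared jump used by Wang, Liu, Zhang and Liu equals $2\Delta^2/p$ here.

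### 3.2 Main Result I: Estimation of Change Points

Let $\mathcal P_L$ be the set of partitions whose segments all have length at least the integer $L\ge1$. For given graphs, define the minimax error
$$\mathcal R=\inf\Big\{r>0:\ \text{some estimator has }\max_{\eta\in\mathcal P_L}\max_j\mathbb P_\eta(|\widehat\eta_j-\eta_j|\ge r)\le\tfrac14\Big\}.$$
For $u>0$, let $m_u$ be the largest $m\in\{1,\dots,K\}$ with $L\Delta^2\varphi(m)\le u$, and let $m_u=1$ if there is none. Put
$$R_u=\frac{m_u}{\Delta^2\varphi(m_u)}.$$

**Theorem 3.1 (Minimax error).** There are absolute constants $c,c_1,C,C_1>0$ such that, whenever Assumptions A and B hold and $n\ge4(K+1)L$,
$$c\min\{n,R_{c_1}\}\le\mathcal R\le C\min\{n,R_{C_1}\}.$$
The upper bound is attained by Algorithm 1 with $\alpha=1/4$ and needs only Assumption A.

One can read $m_u$ as the number of consecutive change points that can be displaced together without being noticed. Table 1 lists the three resulting regimes. In the middle one, the theorem determines the order of $\log(\Delta^2\mathcal R)$, but not $\mathcal R$ up to a constant factor.

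**Table 1:** The minimax error under the conditions of Theorem 3.1, with $x=L\Delta^2$.

| Signal per segment | Minimax error |
|---|---|
| $x\ge c$ | $\mathcal R\asymp\Delta^{-2}$ |
| $C/\varphi(K)\le x\le c$ | $\log(\Delta^2\mathcal R)\asymp 1/\{x\log(1/x)\}$ |
| $x\le c/\varphi(K)$ | $\mathcal R\asymp\min\{n,\ K/(\Delta^2\varphi(K))\}$ |

The next corollary follows directly from the definition of $R_u$.

**Corollary 3.2.** Consider a sequence of problems satisfying the conditions of Theorem 3.1.

(1) If $K\to\infty$ and $n\Delta^2\to\infty$, then $\mathcal R=O(\Delta^{-2})$ if and only if $\liminf L\Delta^2>0$.

(2) If $(n/K)\Delta^2\varphi(K)\to\infty$, then $\mathcal R/n\to0$. If $(n/K)\Delta^2\varphi(K)\le c_1$, then $\mathcal R\ge cn$.

Thus the classical rate needs no logarithm in the spacing condition. Moreover, each fraction $\eta_j/n$ can be estimated consistently in some cases where the average signal per segment tends to zero.

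### 3.3 Main Result II: Inference of Change Points

Let $N_j(d)=\#\{1\le k\le K:|\eta_k-\eta_j|\le d\}$.

**Theorem 3.3 (Valid and adaptive confidence sets).** Suppose Assumption A holds. For every partition, every $j$ and every $\alpha\in(0,1/2]$, the following hold with $a=\lceil\log_2(1/\alpha)\rceil$.

(1) $\mathbb P(\eta_j\in\widehat C_j)\ge1-\alpha$.

(2) There are absolute constants $c_2,C_2>0$ such that, if $r\ge C_2a/\Delta^2$ and
$$N_j(d)\le c_2\,d\Delta^2\,\varphi(d\Delta^2/a)\quad\text{for all }d\ge r,\tag{3.1}$$
then $\eta_j\in\widehat C_j\subseteq(\eta_j-r,\eta_j+r)$ with probability at least $1-\alpha$.

(3) If $\eta\in\mathcal P_L$, the conditions in (2) hold with $r=CaR_{C_1}$.

Condition (3.1) restricts only the counts at distances beyond $r$, so some segments may have length one. Replacing $\alpha$ by $\alpha/K$ gives simultaneous coverage.

**Remark 3.4.** The proof uses only independence and (2.2), so it tolerates non-Gaussian data and some error in the graphs. Suppose the scores are built from estimates $\widehat A_k$, independent of the series, that satisfy the lower bound in Assumption A, and suppose $A_k\preceq I$. The bias in regime $k$ has Euclidean norm at most $\|\widehat A_k-A_k\|_F/\Delta$. The theorem therefore still applies when $\max_k\|\widehat A_k-A_k\|_F\le\Delta/(\sqrt{K+1}\log_2n)$. We do not claim that this requirement is sharp.

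### 3.4 Main Result III: Detection of a Path

After a linear change of coordinates, the problem of Arias-Castro et al. (2008) is as follows. Independent normal variables of unit variance are observed on $\{(t,k):0\le k\le t<m\}$. Under the null hypothesis all means are zero. Under the alternative the mean is $\mu_m>0$ along an unknown path of $m$ sites from $(0,0)$ with steps $(1,0)$ or $(1,1)$, and zero elsewhere. The risk of a test is its type I error plus its largest type II error.

**Theorem 3.5 (Detection threshold).** Let $m\to\infty$.

(1) If $\mu_m^2\log m\log\log m\ge C$, a polynomial-time test has risk tending to $0$.

(2) If $\mu_m^2\log m\log\log m\to0$, the minimax risk tends to $1$.

**Remark 3.6.** The double logarithm has the same source in both directions. Write $\lambda=\log_2m$.

(a) *Every monotone path has a flat stretch.* The smallest slope over dyadic intervals decreases as the intervals shrink, but it cannot pass zero. So there is an interval within which it drops by only $O(r/\lambda)$ over the next $r$ scales, for all $r$. A scale at which slopes are confined to width $r/\lambda$ contributes $\lambda/r$ to the test, and $\sum_r\lambda/r\asymp\lambda\log\lambda$. A related limit on the roughness of paths appears in Hoffman (1998).

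(b) *Some path is nowhere flatter than this.* We use slopes that are cosines of a random Haar series. Over $r$ scales the series moves by about $\sqrt{r/\lambda}$, so its cosine moves by about $r/\lambda$ even at a critical point. Earlier lower bounds reveal the path from left to right. We reveal it from coarse scales to fine ones, which preserves this gain.

## 4 Summary

For known and roughly orthogonal graphs, the usual spacing condition can be weakened to $L\Delta^2\gtrsim1$ without losing the rate $\Delta^{-2}$. Consistent estimation remains possible until the average signal per segment reaches order $1/(\log K\log\log K)$. The lower bounds apply also when the graphs are unknown. The upper bounds require graphs that are known or accurately estimated from other data.

Our constants are large, and Algorithm 1 is meant to establish what is attainable rather than for routine use. The leading constant in the middle row of Table 1 remains open.

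## Appendix A. The Block Test

**Proposition A.1.** In the setting of Section 2.2, let the vectors $\xi_t$ be independent with $\operatorname{Cov}(\xi_t)\preceq\sigma^2I$, where $\sigma\ge1$.

(a) If $\|\mathbb E\xi_t\|_1\le2/\lambda$ for all $t$, the block test fires with probability at most $1/M$.

(b) If $\|\mathbb E\xi_t-e_{J_t}\|_1\le2/\lambda$ for a nondecreasing sequence $J_t\in\{0,\dots,M\}$, it fires with probability at least $1-1/M$.

Throughout this appendix $M_0$ is sufficiently large. By (2.3), $T\ge M^{3/4}$. Hence $d_r\ge1$ and $h_r\ge\delta d_r\ge2M^{1/4}/\lambda\ge1$. Both are powers of two, and $h_r/h_{r+1}\in\{1,2\}$, so the boxes are nested. Also
$$\Lambda\asymp\frac TM\varphi(M),\qquad \varepsilon\asymp\frac1{\sqrt\lambda\log\lambda},\qquad \sum_{r'=r_0}^{r}\frac1{h_{r'}}\le\frac8{h_r}.\tag{A.1}$$
The last bound follows from $h_r/h_{r-i}\le2^{1-i}(i+1)$. We choose $c_0$ so that (2.3) implies $\sigma^2\le g_0\Lambda$. Since $g_{l_*-1}\ge\varepsilon$,
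$$40^{-2^{l_*+1}}\ge\varepsilon^{1/4},\qquad 2^{l_*+1}\le\log(1/\varepsilon).\tag{A.2}$$
The groups in Step 2 exist, because together they use at most $\Lambda/2+(l_*+1)\varepsilon\Lambda\le\Lambda$.

Call a stack *regular* if the path stays in it throughout its time interval and meets at most $20d_{r_0}/d_r$ of its boxes of level $r$, for every $r_0\le r\le r_1$.

**Lemma A.2.** Let $\pi=C\varepsilon^{1/2}\log(1/\varepsilon)$. In case (a), each stack fires with probability at most $\pi$. In case (b), each regular stack fires with probability at least $1-\pi$.

*Proof.* Fix a stack and write $d=d_{r_0}$. At every stage the columns are independent, since they depend on disjoint sets of times. We write $|P|$ for the number of sites in a cell.

*Bias.* For a function $\mu$ on the cells of one stage, let $\|\mu\|$ be the largest column sum of $|\mu|$, divided by the duration of a column. Then
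$$\Big|\sum_{P'}w_l(P,P')\mu(P')\Big|\le\frac{\|\mu\|}{\Lambda_l}\sum_{r\in\mathcal G_l}\frac{d_r}{h_r}=\|\mu\|.\tag{A.3}$$
So the bilinear map in (2.4) has norm at most one. By independence, the means $\mu_l=\mathbb EY_l$ obey (2.4).

Let $\nu_l$ obey the same recursion, starting from zero in case (a) and from the indicator of the path in case (b). Then $\nu_l\ge0$, it vanishes on cells that miss the path, and $\|\nu_l\|\le1$. By induction and (A.1)–(A.2), for $l\le l_*+1$,
$$\|\mu_l-\nu_l\|\le(1+2/\lambda)^{2^l}-1\le\varepsilon^{1/4}/4.\tag{A.4}$$
In particular $\|\mu_l\|\le2$.

*Signal.* Suppose the stack is regular, and let $\rho_ld$ be the total mass of $\nu_l$ in it. Thus $\rho_0=1$. By Cauchy–Schwarz, the squared masses of the boxes of level $r$ sum to at least $\rho_l^2dd_r/20$. Pairs of cells in the same column contribute at most $dd'$ to this sum, where $d'$ is the duration of a cell. Since $\sum_{r\in\mathcal G_l}d'/d_r\le2$,
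$$\rho_{l+1}\ge\frac1{\Lambda_l}\sum_{r\in\mathcal G_l}\kappa_r\Big(\frac{\rho_l^2}{20}-\frac{d'}{d_r}\Big)\ge\frac{\rho_l^2}{20}-2^{l+3}\varepsilon.$$
By (A.2), $2^{l+3}\varepsilon\le40^{1-2^{l+1}}$ for $l\le l_*$. Induction gives $\rho_l\ge40^{1-2^l}$, and so $\rho_{l_*+1}\ge\varepsilon^{1/4}$.

*Variance.* Suppose each column of stage $l$ has covariance at most $v_l|P|I$. This holds with $v_0=\sigma^2$. Consider $\sum_Qx_QY_{l+1}(Q)$ over one column of the next stage. Substituting $Y_l=\mu_l+(Y_l-\mu_l)$ splits its centered version into a linear part and a quadratic part. They are uncorrelated, and so are the quadratic terms belonging to distinct unordered pairs of columns.

Let $V(P)=\sum_{P'}w_l(P,P')\mu_l(P')$, so that $|V|\le2$ by (A.3). If $Q$ has duration $d_Q$, then
$$\sum_{P\subseteq Q}|V(P)||P|\le\sum_{P'\subseteq Q}|\mu_l(P')|\,\frac1{\Lambda_l}\sum_{r\in\mathcal G_l}d_r\le\frac{4d_Q^2}{\Lambda_l}\le\frac{4\kappa_{r_0}|Q|}{\Lambda_l}.$$
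The linear part therefore has variance at most
$$4v_l\sum_Qx_Q^2\sum_{P\subseteq Q}V(P)^2|P|\le\frac{32v_l\kappa_{r_0}}{\Lambda_l}\sum_Qx_Q^2|Q|.$$

By the last bound in (A.1),
$$w_l(P,P')^2\le\frac{64}{\Lambda_l^2}\sum_{r\in\mathcal G_l}\frac{\mathbf 1\{P,P'\text{ lie in one box of level }r\}}{h_r^2}.$$
A box of level $r$ has $d_rh_r$ sites, so the quadratic part has variance at most
$$2v_l^2\sum_Qx_Q^2\sum_{P,P'\subseteq Q}w_l(P,P')^2|P||P'|\le\frac{128v_l^2}{\Lambda_l}\sum_Qx_Q^2|Q|.$$
We may thus take
$$\frac{v_{l+1}}\Lambda=2^{l+9}\,\frac{v_l}\Lambda\Big(\frac{v_l}\Lambda+\varepsilon\Big).$$
Since $g_{l+1}=2^{l+10}g_l^2$ and $g_l\ge\varepsilon$ for $l<l_*$, we obtain $v_{l_*}/\Lambda\le g_{l_*}<\varepsilon$. One more step gives $v_{l_*+1}/\Lambda\le2^{l_*+10}\varepsilon^2$.

The final sum over the stack, divided by $d$, consequently has variance at most $20v_{l_*+1}/\kappa_{r_0}\le C\varepsilon\log(1/\varepsilon)$. By (A.4), its mean is at most $\varepsilon^{1/4}/4$ in case (a), and at least $3\varepsilon^{1/4}/4$ for a regular stack in case (b). Chebyshev's inequality completes the proof. ∎

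**Lemma A.3.** For every nondecreasing path with values in $\{0,\dots,M\}$, there are a frame and a sequence $(y_i)$ allowed in Step 3 such that at least $b/2$ of the stacks $(i,y_i)$ are regular.

*Proof.* Set $J_T=J_{T-1}$. For a dyadic interval $I=[u,u')$, let $s(I)=(J_{u'}-J_u)/|I|\ge0$. Among all dyadic subintervals of $[0,T)$, choose $I^*$ to minimize
$$s(I)+\delta\log_2(T/|I|).$$
Comparison with $[0,T)$ gives $\log_2(T/|I^*|)\le M/(T\delta)\le\lambda/2$. So $I^*$ and $s^*=s(I^*)$ form a frame.

Put $F(t)=J_t-s^*(t-\min I^*)$. The height of the path lies in $[F(t),F(t)+1)$. By minimality, for every $r\ge0$ the increment of $F$ over a dyadic subinterval of length $2^{-r}|I^*|$ is at least $-\delta r2^{-r}|I^*|$.

Let $[u,u')$ be a time interval of level $r$. Any subinterval of it is a disjoint union of dyadic intervals with at most two of each length. The increment of $F$ over that subinterval is therefore at least
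$$-2\delta d_r\sum_{i\ge0}(r+i)2^{-i}\ge-8h_r.$$
It follows that on $[u,u')$ the height of the path lies in
$$[F(u)-8h_r,\ F(u')+9h_r].\tag{A.5}$$
In particular the path meets at most $\{F(u')-F(u)\}/h_r+19$ boxes of level $r$ there.

Write $h=h_{r_0}$. Let $u_i$ be the left endpoint of the $i$th interval of level $r_0$, and let $F_i$ be the increment of $F$ over it. Then $F_i\ge-h$ and $\sum_iF_i=0$. Hence $\sum_i|F_i|\le2bh$, and at least half of the $F_i$ are at most $h$.

The sequence $y_i=\lfloor F(u_i)/h\rfloor$ is thus allowed in Step 3. If $F_i\le h$, then (A.5) places the path in the stack $(i,y_i)$. Summing the box counts over subintervals shows that it meets at most $h/h_r+19d_{r_0}/d_r\le20d_{r_0}/d_r$ boxes of level $r$. ∎

*Proof of Proposition A.1.* Within a frame, stacks with different $i$ are independent. There are at most $2\sqrt M(M+1)$ frames, and at most $(M+1)2^b\binom{4b}b\le(M+1)2^{5b}$ allowed sequences in each. In case (a), the test fires with probability at most $2\sqrt M(M+1)^22^{6b}\pi^{b/4}$.

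In case (b), it can fail only if at least $b/4$ of the regular stacks from Lemma A.3 fail. This has probability at most $2^b\pi^{b/4}$. Both bounds are below $1/M$ for large $M$, because $\pi\to0$ and $b\ge2^{\sqrt\lambda}$. ∎

## Appendix B. Proof of Theorem 3.3

Under Assumption A, $\mathbb E\xi_{t,k}=\operatorname{tr}(D_kA_{J_t})=\mathbf 1\{J_t=k\}$. Since $\operatorname{Cov}(\tilde X^t)\preceq2I$,
$$\operatorname{Var}\Big(\sum_kx_k\xi_{t,k}\Big)\le8\Big\|\sum_kx_kD_k\Big\|_F^2=8x^\top G^{-1}x\le\frac{8\|x\|_2^2}{\Delta^2}.$$
This proves (2.2). As $M\le T^{4/3}\le n^{4/3}$, the bias allowed in (2.2) is at most $2/\lambda$, so Proposition A.1 applies. Note also that $M(2T)\ge2M(T)$.

(1) For $z=\eta_j$, every block test falls under case (a), and tests on different blocks are independent. There are at most $2^{3a}$ nonincreasing assignments. So $\eta_j$ is rejected with probability at most
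$$2\sum_T2^{3a}2^{2a}M(T)^{-a/2}\le\alpha/2,$$
provided $M_0$ is large.

(2) By symmetry it suffices to consider $z=\eta_j-d$ with $d\ge r$. Choose the power of two $T$ with $3aT\le d<6aT$. The $2a$ blocks attached to $z$ lie in $(z,\eta_j]$.

The definition of $M(T)$ gives $M(T)\ge c\,T\Delta^2\varphi(T\Delta^2)$ once $T\Delta^2\ge C$. For suitable $c_2$ and $C_2$, we thus have $M=M(T)\ge M_0$, and (3.1) gives $N_j(d)\le aM/2$. The path therefore stays in $[j-aM/2,j]$ during these blocks, and in at least $a$ of them it rises by at most $M/2$.

Assign to each block the index $y=\lfloor2(j-k)/M\rfloor$, where $k$ is its last regime. This assignment is nonincreasing. In each block with rise at most $M/2$, the path stays in $W_y$, so case (b) applies. Hence $z$ escapes rejection with probability at most $4^aM^{-a/2}$.

For a given $T$, the candidates $z$ under consideration use at most $3a+1$ different groups of blocks. The probability that some candidate at distance at least $r$ survives, on either side, is thus at most
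$$2\sum_T(3a+1)4^aM(T)^{-a/2}\le\alpha/2.$$

(3) Let $m=m_{C_1}$ and $x=d\Delta^2/a\ge Cm/\varphi(m)$. For $C\ge1$ we have $\varphi(x)\ge c'\varphi(m+1)$, with $c'>0$ absolute. If $m=K$, the right side of (3.1) is at least $c_2c'CK$, which exceeds $N_j(d)$ for large $C$.

If $m<K$, then $L\Delta^2\varphi(m+1)>C_1$, and
$$N_j(d)\le1+\frac{2d}L\le1+\frac{2d\Delta^2\varphi(x)}{c'C_1}.$$
This gives (3.1) for large $C_1$ and $C$. The condition $r\ge C_2a/\Delta^2$ also holds for large $C$. ∎

## Appendix C. A Path That Is Hard to Meet

**Proposition C.1.** Let $M=2^\lambda$ with $\lambda\ge16$. There is a random function $f$ on $\{0,\dots,M\}$, with $f(0)=0$ and $|f(k+1)-f(k)|\le1/4$, that has the following property. For every deterministic function $g$, the count
$$N=\#\{1\le k<M:|f(k)-g(k)|\le4\}$$
satisfies $\mathbb E\binom Nq\le(C\varphi(M))^q$ for all $q\ge1$. Consequently, for $0\le\beta\le c/\varphi(M)$,
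$$\mathbb Ee^{\beta(N+1)}\le1+C\beta\varphi(M).\tag{C.1}$$

*Proof.* The bound (C.1) follows from the moment bound and $e^{\beta N}=\sum_q(e^\beta-1)^q\binom Nq$.

**Step 1: Construction.** For a dyadic interval $I\subseteq[0,M)$ with $|I|\ge2$, let $H_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Put $\theta=1/(4\sqrt\lambda)$. Take independent variables $\zeta_{I,1},\zeta_{I,2},\zeta_{I,3}$, uniform on $[-\theta,\theta]$. For every dyadic $I$, including singletons, take a further independent $U_I$, uniform on $[-1,1]$. Define
$$Z_m=\sum_I\zeta_{I,m}H_I,\qquad f(x+1)-f(x)=\frac1{16}\Big\{\sum_{m=1}^3\cos Z_m(x)+\frac1{\lambda+1}\sum_{I\ni x}U_I\Big\}.$$
The second sum is the construction of Häggström and Mossel (1998). The increments are bounded by $1/4$.

Fix $S=\{0=k_0<k_1<\dots<k_q\}\subseteq[0,M)$. Let $E_S$ be the event that $|f(k_i)-g(k_i)|\le4$ for $1\le i\le q$. We must bound $\sum_S\mathbb P(E_S)$.

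Let $\Gamma_i=[k_{i-1},k_i)$ and $\gamma_i=|\Gamma_i|$. Let $B_i$ be the smallest dyadic interval containing both $k_{i-1}$ and $k_i$. The $B_i$ are the internal nodes of an ordered binary tree whose leaves are the points of $S$. Define $r_i\in\{1,\dots,\lambda\}$ by requiring that the parent of $B_i$ in this tree have length $2^{r_i}|B_i|$. The root is given a fictitious parent of length $2M$. Call $i$ *good* if
$$r_i\ge6\log_2\lambda\qquad\text{and}\qquad\gamma_i\ge|B_i|/\lambda^2.$$

**Step 2: Smoothing.** Let $V_i$ be the average of $\sum_m\cos Z_m$ over $\Gamma_i$, and put $\tau_i=1/\gamma_i+1/\lambda$. On $E_S$, each increment $f(k_i)-f(k_{i-1})$ lies within $8$ of a fixed number.

Choose a dyadic interval $I_i\subseteq\Gamma_i$ of length at least $\gamma_i/4$. The variable $U_{I_i}$ enters only the $i$th increment, with coefficient $|I_i|/\{16(\lambda+1)\}$. Condition on all variables except the $U_{I_i}$. The $q$ constraints become independent, and the $i$th has probability at most $\min\{1,C\lambda/\gamma_i\}\le C/(\gamma_i\tau_i)$. It is impossible unless $V_i$ lies within $128\tau_i$ of a number determined by $g$ and the remaining $U_I$. Therefore
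$$\mathbb P(E_S)\le\prod_{i=1}^q\frac C{\gamma_i\tau_i}\cdot\sup_{v\in\mathbb R^q}\mathbb P\big(|V_i-v_i|\le128\tau_i\text{ for all good }i\big).\tag{C.2}$$

**Step 3: From coarse scales to fine ones.** For good $i$, its *stem* consists of the $\lfloor r_i/2\rfloor$ smallest dyadic intervals strictly containing $B_i$. Let $\widehat B_i$ be the largest of them. Then $\widehat B_i\cap S=B_i\cap S$, and different stems share no interval. Condition on all $\zeta_{I,m}$ for which $I$ belongs to no stem.

Let $i$ and $i'$ be good. If $B_{i'}$ is disjoint from $B_i$, then so is $\widehat B_{i'}$, and the stem of $i'$ does not affect $V_i$. If $B_{i'}\subsetneq B_i$, then
$$|\widehat B_{i'}|\le2^{-r_{i'}/2}|B_i|\le\gamma_i/\lambda.$$
Such an interval can meet $\Gamma_i$ only if it contains $k_{i-1}$ or $k_i$. So all these intervals together cover at most $2\gamma_i/\lambda$ points of $\Gamma_i$.

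Define $\widetilde V_i$ like $V_i$, but with the stem variables of all good $i'$ satisfying $B_{i'}\subsetneq B_i$ set to zero. Then $|\widetilde V_i-V_i|\le12/\lambda\le12\tau_i$.

Now reveal the stems in decreasing order of $|B_i|$. The variable $\widetilde V_i$ is determined once the stem of $i$ is revealed, and
$$\widetilde V_i=\sum_{m=1}^3\operatorname{Re}\big(e^{\mathrm i\Theta_m}W_m\big).$$
Here the $W_m$ are already known, with $|W_m|\le1$. The $\Theta_m$ are independent, and each is a signed sum of $\lfloor r_i/2\rfloor$ of the new uniform variables.

We claim that $|W_m|\ge1/2$. Up to a unimodular factor, $W_m$ is the average over $\Gamma_i$ of $e^{\mathrm iZ}$, where $Z$ is a Haar series over subintervals of $B_i$ with coefficients bounded by $\theta$. Let $\gamma$ be the power of two in $[\gamma_i,2\gamma_i)$.

- The terms with $|I|>\gamma$ contribute at most $2\theta\log_2\lambda\le1/2$ at each point.
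- Two dyadic intervals of length $\gamma$ cover $\Gamma_i$. By orthogonality, the remaining terms have mean square at most $2\gamma\lambda\theta^2/\gamma_i\le1/4$ on $\Gamma_i$.

Thus $Z$ has mean square at most one on $\Gamma_i$, and the average of $\cos Z$ is at least $1/2$. This proves the claim.

We next bound the conditional density of $\widetilde V_i$. Van der Corput's lemma (Stein, 1993, Chapter VIII) states that the integral of $e^{\mathrm it\psi}$ over an interval is $O(|t|^{-1/2})$ if $|\psi''|\ge c$, and $O(|t|^{-1})$ if $\psi'$ is monotone with $|\psi'|\ge c$. Splitting $[-u,u]$ into $O(1+u)$ such intervals gives, for $|t|\ge1$,
$$\Big|\int_{-u}^u\exp\{\mathrm it\operatorname{Re}(e^{\mathrm ix}W_m)\}\,dx\Big|\le C(1+u)|t|^{-1/2}.$$
The density of $\Theta_m$ is symmetric, unimodal and bounded by $C\sqrt{\lambda/r_i}$. Integrating the display over its level sets shows that each summand of $\widetilde V_i$ has characteristic function bounded by $\min\{1,C(r_i|t|/\lambda)^{-1/2}\}$. The cube of this bound has integral at most $C\lambda/r_i$. By Fourier inversion, the conditional density of $\widetilde V_i$ is at most $C\lambda/r_i$.

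The supremum in (C.2) is therefore at most $\prod_{i\text{ good}}C\tau_i\lambda/r_i$. For the other indices we use $1/\tau_i\le\lambda$. Put $\omega(r)=\lambda$ for $r<6\log_2\lambda$, and $\omega(r)=\lambda/r$ otherwise. If $\gamma_i<|B_i|/\lambda^2$, then $r_i\le(|B_i|/\gamma_i)^{1/2}$. In all cases we obtain
$$\mathbb P(E_S)\le\prod_{i=1}^q\frac{C\omega(r_i)}{|B_i|}\Big(\frac{|B_i|}{\gamma_i}\Big)^{3/2}.\tag{C.3}$$

**Step 4: Summation.** There are at most $4^q$ tree shapes, and $\sum_{r\le\lambda}\omega(r)\le C\lambda\log\lambda\le C\varphi(M)$. Fix the shape and all the $r_i$, which fixes all the lengths $|B_i|$. It remains to show that
$$\sum_S\prod_i\frac1{|B_i|}\Big(\frac{|B_i|}{\gamma_i}\Big)^{3/2}\le C^q,\tag{C.4}$$
where the sum is over sets with these data.

Descending an edge of the tree means choosing a sequence of binary digits. The first digit is fixed by the shape. Call the remaining digits the *string* of the edge. The strings determine $S$. On the route from the root to the leaf $0$, all strings consist of zeros. Call the other edges *free*. They are partitioned by the routes from $B_i$ to $k_i$, so the number of sets $S$ is at most $\prod_i|B_i|$. The left side of (C.4) is therefore at most the expectation of $\prod_i(|B_i|/\gamma_i)^{3/2}$ when the digits of the free strings are independent fair bits.

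Let $x_i$ and $y_i$ be the distances from $k_{i-1}$ and $k_i$ to the half-integer center of $B_i$. Then $\gamma_i=x_i+y_i\ge\sqrt{x_iy_i}$. If the position of $k_i$ within the right half of $B_i$ has $z$ leading zeros, then $|B_i|/y_i\le2^{z+2}$. Moreover, $z$ is at most the sum, over the edges on the route from $B_i$ to $k_i$, of one plus the number of leading zeros in the string. The same holds for $x_i$, with leading ones and the route to $k_{i-1}$.

Each of the $2q$ edges lies on at most one route of each kind, and no string has both leading zeros and leading ones. Hence
$$\prod_i\Big(\frac{|B_i|}{\gamma_i}\Big)^{3/2}\le\prod_i\Big(\frac{|B_i|^2}{x_iy_i}\Big)^{3/4}\le C^q\prod_{e\text{ free}}2^{3t_e/4},$$
where $t_e$ is the length of the initial run of equal digits in the string of $e$. The $t_e$ are independent, and $\mathbb P(t_e\ge t)\le2^{1-t}$. The expectation is thus at most $C^q$, which proves (C.4). ∎

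## Appendix D. Proofs of Theorems 3.1 and 3.5

**Lemma D.1.** Suppose Assumption B holds. Let $Q$ be the law of $n'$ observations from (1.1) with a random label sequence $J$. Let $J'$ be an independent copy of $J$, and let $P_*=N(0,\Sigma_*)$. Then
$$1+\chi^2(Q\,\|\,P_*^{\otimes n'})\le\mathbb E\exp\big(4\Delta^2\,\#\{t:J_t=J'_t\}\big).$$

*Proof.* We may assume $\Sigma_*=I$. Let $\ell_k$ be the density of $N(0,I+A_k)$ with respect to $P_*$. It is square integrable, because $\|A_k\|_F\le1/4$. The identity
$$\mathbb E_*\big[\ell_k(X)e^{v^\top X-\|v\|_2^2/2}\big]=e^{v^\top A_kv/2}$$
shows that its Hermite expansion has only even terms. The coefficient tensor in degree $2d$ is the symmetrization of $A_k^{\otimes d}/(2^dd!)$. Symmetrization does not increase the norm, so
$$\mathbb E_*\Big[\sum_kx_k(\ell_k-1)\Big]^2\le\sum_{d\ge1}\frac{(2d)!}{4^d(d!)^2}\sum_{k,l}x_kx_l(G_{kl})^d\le\frac12\sum_{d\ge1}(4\Delta^2)^d\|x\|_2^2\le4\Delta^2\|x\|_2^2.$$
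The middle step uses that the entrywise $d$th power of $G$ is a principal submatrix of $G^{\otimes d}$.

Thus the covariance matrix $\Xi$ of $(\ell_k)$ satisfies $0\preceq\Xi\preceq4\Delta^2I$. For a set $S$ of times, let $\pi_S$ be the probability vector of $(J_t)_{t\in S}$. Then
$$1+\chi^2=\mathbb E\prod_t(1+\Xi_{J_tJ'_t})=\sum_S\pi_S^\top\Xi^{\otimes|S|}\pi_S\le\sum_S(4\Delta^2)^{|S|}\|\pi_S\|_2^2.$$
The last sum equals $\mathbb E(1+4\Delta^2)^{\#\{t:J_t=J_t'\}}$. ∎

*Proof of Theorem 3.1.* The upper bound follows from Theorem 3.3 and the trivial bound $\mathcal R\le n$.

For the lower bound we use two priors on $\mathcal P_L$. They will agree on a deterministic labeling outside a set of times, and on that set each mixture will have $\chi^2$-divergence at most $1/9$ from a product of copies of $P_*$. The two laws of the data are then within total variation distance $1/3$. If the values of some $\eta_j$ under the two priors are separated by $2r$, every estimator errs by at least $r$ with probability at least $1/3$ under one of them. This gives $\mathcal R\ge r$.

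First let $w=\lfloor\min\{n/2,1/(64\Delta^2)\}\rfloor\ge1$. Compare $\eta_1=L$ with $\eta_1=L+w$, keeping $\eta_k=kL+w$ for $2\le k\le K$. Only $w$ observations are affected, and Lemma D.1 gives $\chi^2\le e^{1/16}-1<1/9$. So $\mathcal R\ge c\min\{n,\Delta^{-2}\}$. This proves the theorem when $m_{c_1}<2^{18}$.

Otherwise, take a power of two $M\in(m_{c_1}/4,m_{c_1}/2]$, and put
$$\ell=\Big\lfloor\min\Big\{\frac n{8M},\ \frac{c_1}{\Delta^2\varphi(M)}\Big\}\Big\rfloor.$$
The definition of $m_{c_1}$ and the condition $n\ge4(K+1)L$ give $\ell\ge L$. Let $f$ be as in Proposition C.1. For each choice of sign, set $F(k)=F(2M-k)=f(k)\pm k/2$ for $0\le k\le M$, and define
$$\eta_k=\ell\lfloor2k+F(k)\rfloor,\qquad0\le k\le2M.$$
These segments have lengths between $\ell$ and $3\ell$, and $\eta_{2M}=4M\ell\le n/2$. Place the remaining change points deterministically, with spacing at least $L$. The two signs give $\eta_M\ge9M\ell/4$ and $\eta_M\le7M\ell/4$, respectively.

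Take two independent copies with the same sign. Their segments with index $k+1$ can intersect only if $|F(k)-F'(k)|\le4$. So their labels agree at no more than $6\ell(N+1)$ of the first $4M\ell$ times, where $N$ is the count in Proposition C.1 with $g=f'$. Conditioning on $f'$ and applying Lemma D.1 and (C.1), we get
$$\chi^2\le C\ell\Delta^2\varphi(M)\le Cc_1\le1/9$$
for small enough $c_1$. Hence $\mathcal R\ge M\ell/4\ge c\min\{n,R_{c_1}\}$. ∎

*Proof of Theorem 3.5.* (1) Let $T=M$ be the largest power of two not exceeding $m$. Use the observations divided by $\mu_m$ as scores, with zeros outside the lattice, and take $\sigma^2=\max\{1,\mu_m^{-2}\}$. For large $C$ and $m$, condition (2.3) holds. By Proposition A.1 the risk is at most $2/M$.

(2) Let $M$ be the smallest power of two that is at least $m$, and let $J_t=\lfloor t/2+f(t)\rfloor$ with $f$ from Proposition C.1. This path starts at zero and has increments in $\{0,1\}$. Two independent copies share at most $N+1$ sites. By (C.1), the likelihood ratio of the mixture has second moment under the null at most
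$$\mathbb Ee^{\mu_m^2(N+1)}\le1+C\mu_m^2\varphi(M)\to1.$$
The total variation distance between the mixture and the null therefore tends to zero. ∎

## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *The Annals of Statistics* **36** 1726–1757.

Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. *The Annals of Probability* **26** 1198–1211.

Chatterjee, S. and Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments. *The Annals of Applied Probability* **28** 2635–2663.

Gerbino, F., Giachetti, G., Le Doussal, P. and De Luca, A. (2026). Bayesian monitoring of a diffusive particle in one dimension. *Preprint arXiv:2609.28655*.

Häggström, O. and Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *The Annals of Probability* **26** 1212–1231.

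Hoffman, C. (1998). Unpredictable nearest neighbor processes. *The Annals of Probability* **26** 1781–1787.

Kaul, A. and Michailidis, G. (2025). Inference for change points in high dimensional mean shift models. *Statistica Sinica* **35** 1205–1229.

Kaul, A., Zhang, H., Tsampourakis, K. and Michailidis, G. (2023). Inference on the change point under a high dimensional covariance shift. *Journal of Machine Learning Research* **24** 1–68.

Kim, S. W. P. and Lamacraft, A. (2024). The planted directed polymer: inferring a random walk from noisy images. *Preprint arXiv:2404.07263*.

Lacoin, H. (2010). New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Communications in Mathematical Physics* **294** 471–503.

Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *The Annals of Statistics* **51** 1586–1610.

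Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: Penalization, CUSUM and optimality. *Electronic Journal of Statistics* **14** 1917–1961.

Wang, X., Liu, B., Zhang, X. and Liu, Y. Efficient oracle-based estimation and inference for multiple change points in high-dimensional Gaussian graphical models. *Preprint*.
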